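# The Complexity of Finite-Sum Optimization Beyond Lipschitz Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many gradient evaluations are needed to find an $\epsilon$-stationary point of a nonconvex sum of $n$ $\ell$-smooth functions with bounded gradient variance. The answer changes when the degree $p$ of $\ell$ exceeds one. For $p\le1$ it is $\min\{\sqrt n\,\epsilon^{-2},\epsilon^{-3}\}$, as under Lipschitz smoothness. For $1<p\le2$ it is
$$\min\{\sqrt n\,\epsilon^{-2}+n\,\epsilon^{-1},\ \epsilon^{-2-p}\}.$$
In the second range every shuffling method needs $\Omega(\min\{n^{p/2}\epsilon^{-2},\epsilon^{-2-p}\})$ evaluations, so shuffling can be polynomially slower than adaptive sampling. Our upper bounds depend logarithmically on the failure probability. The main lower bound holds even if each sampled component is revealed in full. In particular, smooth nonconvex stochastic optimization requires $\widetilde\Omega(\epsilon^{-4})$ *samples*, whatever the amount of computation or the number of epochs.

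## 1 Introduction

Training a model on a fixed dataset leads to the problem
$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^nf_i(w)\Big\},\tag{P}$$
where the $f_i$ may be nonconvex. The usual goal is an *$\epsilon$-stationary point*, that is, a point with $\|\nabla F(w)\|\le\epsilon$.

Many losses have curvature that grows with the gradient (Zhang et al., 2020). The $\ell$-smoothness condition of Li et al. (2023a) models this by bounding the Hessian norm by a function $\ell$ of the gradient norm. He et al. (2025) proved that if $\ell$ has degree $p<2$ and the variance is bounded, random reshuffling succeeds after $\mathcal O(n^{(p+1)/2}\epsilon^{-3})$ gradient evaluations. Their bound is polynomial in the inverse failure probability $1/\delta$. They asked for lower bounds, for logarithmic dependence on $1/\delta$, and for the effect of variance reduction.

Behind these questions is a more basic one: does giving up Lipschitz smoothness make (P) harder, and if so, is the cost due to the problem or to shuffling? Our contributions are as follows.

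- **The complexity of (P).** We give upper and lower bounds for arbitrary randomized algorithms. They match up to logarithms in $n$, $\epsilon$, $\ell$, the noise level and the initial gap (Theorem 4.4). For $p>1$ and large $n$, the optimal exponent of $1/\epsilon$ is $2+p$.
- **The cost of shuffling.** We find the complexity of methods whose data order is fixed in advance, and show that the lower bound covers all shuffling methods (Theorem 4.5). For $p>1$ and high accuracy, these methods must pay $n^{p/2}$, while adaptive sampling pays $\sqrt n$.
- **The number of examples.** For $p\ge1$, no algorithm can use substantially fewer distinct components than a one-pass method (Theorem 4.6). With no smoothness condition on the components, SGD is optimal in sample size up to logarithms (Corollary 4.7).

For $\ell(u)=L_0+L_pu^p$, with all parameters other than $n$ and $\epsilon$ fixed, the bounds are:

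| | $0\le p\le1$ | $1<p\le2$ |
|---|---|---|
| Random reshuffling, upper bound of He et al. ($p<2$) | $n^{(p+1)/2}\epsilon^{-3}$ | $n^{(p+1)/2}\epsilon^{-3}$ |
| Prescribed order (tight), shuffling (lower bound) | $\min\{\sqrt n\epsilon^{-2},\epsilon^{-3}\}$ | $\min\{n^{p/2}\epsilon^{-2},\epsilon^{-2-p}\}$ |
| All algorithms (tight) | $\min\{\sqrt n\epsilon^{-2},\epsilon^{-3}\}$ | $\min\{\sqrt n\epsilon^{-2}+n\epsilon^{-1},\epsilon^{-2-p}\}$ |

## 2 Preliminaries

### 2.1 Shuffling and Variance Reduction

Under Lipschitz smoothness, random reshuffling has leading complexity $\mathcal O(\sqrt n\epsilon^{-3})$ (Mishchenko et al., 2020; Nguyen et al., 2021). Recursive gradient estimators achieve $\mathcal O(\min\{n+\sqrt n\epsilon^{-2},\epsilon^{-3}\})$ (Nguyen et al., 2017; Fang et al., 2018).

Reisizadeh et al. (2023) and Chen et al. (2023) extended variance reduction to curvature that grows at most linearly in the gradient. Li et al. (2023b) obtained $\mathcal O(\epsilon^{-3})$ for faster growth under almost surely bounded noise. Our lower bound shows that bounded variance is not enough for this rate.

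More recently, Ma et al. (2026) studied reshuffling under generalized smoothness, and Rudomanov et al. (2026) characterized the complexity of convex $(L_0,L_1)$-smooth sums. Liang and Luo (2026) settled the stochastic complexity for an $(L_0,L_1)$-smooth objective. They also showed that $(L_0,L_1)$-smoothness of the components alone gives no dimension-free bound for nonconvex sums.

### 2.2 Lower Bounds

Carmon et al. (2020) proved the $\Omega(\epsilon^{-2})$ bound for exact gradients. Arjevani et al. (2023) proved $\Omega(\epsilon^{-4})$ for stochastic gradients, and $\Omega(\epsilon^{-3})$ under mean-squared smoothness. The bound $\Omega(\sqrt n\epsilon^{-2})$ is due to Fang et al. (2018) under mean-squared smoothness and to Peng et al. (2026) for individually smooth components.

These results count local queries. They do not limit an algorithm that receives each sampled function in full. Foster et al. (2019) studied that model and showed that $\widetilde\Theta(\epsilon^{-2})$ samples are necessary and sufficient for convex problems. We know of no larger lower bound in that model for nonconvex problems.

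### 2.3 Relaxed Smoothness and Access to the Data

**Definition 2.1.** Let $\ell:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing. A function $f:\mathbb R^d\to\mathbb R$ with locally Lipschitz gradient is *$\ell$-smooth* if $\|\nabla^2f\|\le\ell(\|\nabla f\|)$ almost everywhere.

**Lemma 2.2** (Li et al., 2023a). *If $f$ is $\ell$-smooth and $\|\nabla f(w)\|\le b$, then $\nabla f$ is $\ell(2b)$-Lipschitz on the ball of radius $b/\ell(2b)$ around $w$.*

A *call* $(i,w)$ returns $f_i(w)$ and $\nabla f_i(w)$. We consider three classes of randomized algorithms, each with unrestricted memory and computation.

- An *arbitrary* algorithm chooses every call freely.
- A *prescribed-order* algorithm reads an index sequence that is drawn in advance, independently of the problem. It makes one or two calls on each entry, at points of its choice. Sampling with replacement is an example.
- A *shuffling* algorithm does the same with a concatenation of permutations of $[n]$, which it may choose adaptively.

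Random reshuffling, shuffle-once and the incremental gradient method belong to both restricted classes.

## 3 Algorithm

The parameters $\Delta,\ell,A,\sigma$ come from the assumptions in Section 4. Put
$$L_0=\ell(0),\qquad \Gamma=\frac{\Delta}{\epsilon^2},\qquad M=\frac{\sigma^2}{\epsilon^2},\qquad m=\min\{n,M\},$$
$$\kappa(u)=\frac{\ell(u)}u,\qquad \kappa_*=\inf_{u\ge\sigma}\kappa(u).$$
The algorithm has three sampling schemes, whose costs will be
$$N_1=m+\Gamma mL_0,\qquad N_2=m+\Gamma\big(\sqrt m\,\ell(\sigma)+\ell(\sqrt m\,\sigma)\big),$$
$$N_3=n+\Gamma\sqrt m\,\ell(\sigma)+n\kappa_*\Delta/\epsilon.$$
For scheme $j$, let $\lambda=C\log(2N_j/\delta)$ with $C$ sufficiently large. Let $B=16(9A+10)\sqrt m\,\sigma$, and define the truncated gradients
$$g_i(w)=\nabla f_i(w)\cdot\min\{1,(2-\|\nabla f_i(w)\|/B)_+\}.$$
Schemes 2 and 3 specify a number $\bar L$ and a distribution $\pi$ on $[n]$. Set $R=\sqrt m\,\epsilon/\bar L$.

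**Algorithm 1.** Start at $w=w_0$ and repeat:

1. Let $v$ be a median-of-means estimate of $\nabla F(w)$ from $\lceil\lambda\rceil$ uniform draws.
2. If $\|v\|<2\sigma$, call $w$ an *anchor*, update $\hat v$ as follows, and set $v=\hat v$.
   - *Refresh* in scheme 1, at the first anchor, or when the distance travelled since the last refresh exceeds $R$. If $m=n$, set $\hat v=\frac1n\sum_ig_i(w)$. Otherwise let $\hat v$ be the mean of $g_i(w)$ over $\lceil\lambda m\rceil$ uniform draws.
   - In all other cases, let $w'$ be the previous anchor and $h=\|w-w'\|$. Add to $\hat v$ the mean of $Z=(g_i(w)-g_i(w'))/(n\pi_i)$ over $1+\lfloor\lambda mh/R\rfloor$ draws $i\sim\pi$.
3. If $\|v\|\le\epsilon/2$, return $w$. Otherwise set $w\leftarrow w-v/(16\,\ell(\|v\|))$.

Distance travelled is measured along the polygon through the anchors. The schemes are:

- **Scheme 1** refreshes at every anchor.
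- **Scheme 2** takes $\pi$ uniform and $\bar L=\ell(\sigma)+\ell(\sqrt m\sigma)/\sqrt m$.
- **Scheme 3** takes $\bar L=\ell(\sigma)$ and tracks the components with large gradients.

In scheme 3, fix $U\ge\sigma$ with $\kappa(U)\le\min\{\kappa(\sigma),2\kappa_*\}$. To *check* component $i$ is to set $c_i=\max\{U,\|\nabla f_i(w)\|\}$. Every component is checked at the first anchor. At later anchors, before sampling, $i$ is checked if the distance travelled since its last check exceeds $1/(8\kappa(c_i))$. Let $q_i=c_i^2\mathbf 1\{c_i>U\}$, let $q_i'$ be its value at the previous anchor, and take $\pi_i\propto\sigma^2+q_i+q_i'$.

## 4 Convergence Analysis

### 4.1 Main Results

We use the assumptions of He et al. (2025), with a shape condition on $\ell$ in place of sub-quadratic growth.

**Assumption 4.1.** $F(w_0)-\inf F\le\Delta$.

**Assumption 4.2.** $F$ and all $f_i$ are $\ell$-smooth. The function $\ell(u)/u^2$ is nonincreasing, and $\kappa(v)\le\max\{\kappa(u),\kappa(u')\}$ whenever $u\le v\le u'$.

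Every $\ell(u)=L_0+L_pu^p$ with $0\le p\le2$ satisfies the shape condition.

**Assumption 4.3.** For all $w$, $\frac1n\sum_i\|\nabla f_i(w)-\nabla F(w)\|^2\le A\|\nabla F(w)\|^2+\sigma^2$.

We write $c$ and $C$ for small and large positive constants that may change between occurrences. In upper bounds they may depend on $A$. In lower bounds they are absolute, and the hard instances have $A=0$. Throughout, $n\ge2$ and $\epsilon$ is small enough that
$$\epsilon\le c\sigma,\qquad \epsilon^2\le cL_0\Delta,\qquad \ell(\epsilon)\le2L_0 .$$
An algorithm *needs* $N$ calls if, with fewer, it returns an $\epsilon$-stationary point with probability below $1/2$ on some instance satisfying the assumptions.

#### 4.1.1 Arbitrary Algorithms

**Theorem 4.4.** *Let $N_{\rm opt}=\min\{N_1,N_2,N_3\}$. Under Assumptions 4.1–4.3, Algorithm 1 with the best scheme returns an $\epsilon$-stationary point within $\mathcal O(N_{\rm opt}\log(N_{\rm opt}/\delta))$ calls, with probability at least $1-\delta$. Every randomized algorithm needs $\Omega(N_{\rm opt}/\log^CN_{\rm opt})$ calls. If $n\le M$ or $\kappa$ is nonincreasing, it needs $\Omega(N_{\rm opt})$ calls.*

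For $p>1$ there are three regimes. The complexity is $\sqrt n\epsilon^{-2}$ up to $n\approx\epsilon^{-2}$. It is $n\epsilon^{-1}$ from there up to $n\approx\epsilon^{-1-p}$, and $\epsilon^{-2-p}$ for larger $n$.

#### 4.1.2 Shuffling and Prescribed Orders

**Theorem 4.5.** *Let $N_{\rm fix}=\min\{N_1,N_2\}$. Every prescribed-order algorithm and every shuffling algorithm needs $\Omega(N_{\rm fix})$ calls. Using only independent uniform indices, Algorithm 1 with scheme 1 or 2 succeeds within $\mathcal O(N_{\rm fix}\log(N_{\rm fix}/\delta))$ calls, with probability at least $1-\delta$.*

The analysis of He et al. uses a smoothness constant of order $n^{p/2}$. For $n\le M$, Theorem 4.5 shows that no choice of permutations, stepsizes or variance reduction removes this factor.

#### 4.1.3 The Number of Examples

Now suppose that an algorithm may *open* a component, which reveals the whole function $f_i$.

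**Theorem 4.6.** *If $n\ge M\ge C\log^{12}N_{\rm opt}$, every randomized algorithm needs to open*
$$\Omega\Big(\min\Big\{n,\ M+\Gamma\min\{ML_0,\ \ell(\sigma^2/\epsilon)\}\Big\}\Big/\log^CN_{\rm opt}\Big)$$
*components. In the hard instances, $\nabla F$ is $L_0$-Lipschitz.*

For $1\le p\le2$ this is $\widetilde\Omega(\min\{n,\epsilon^{-2-p}\})$. It is matched by Theorem 4.5 or by opening everything.

**Corollary 4.7.** *Consider objectives $F=\mathbb E f(\cdot;\xi)$ with $L_0$-Lipschitz gradient, initial gap at most $\Delta$ and gradient variance at most $\sigma^2$. Let $N=L_0\Delta\sigma^2/\epsilon^4$ and suppose $M\ge C\log^{12}N$. An algorithm that receives independent functions $f(\cdot;\xi_1),f(\cdot;\xi_2),\dots$ in full needs $\Omega(N/\log^CN)$ of them.*

This is Theorem 4.6 with $\ell(u)=L_0(1+u^2/\epsilon^2)$, with $n\ge N$, and with $\xi$ uniform on $[n]$. SGD uses $\mathcal O(N)$ samples (Ghadimi and Lan, 2013).

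### 4.2 Proof Sketch and Technical Novelty

Bounded variance allows a fraction $\sigma^2/u^2$ of the components to have gradient norm $u$, and hence curvature $\ell(u)$. When $p>1$, these rare components can carry most of the curvature of $F$. A prescribed order seldom meets them, which gives Theorem 4.5. However, a small gradient cannot become large over a short distance. Scheme 3 uses this fact to keep track of the rare components cheaply.

The difficult step is to show that an adaptive algorithm cannot find a few rare components and reuse them indefinitely. We build $k$ Lipschitz functions whose average has gap $\widetilde{\mathcal O}(k)$, such that a small constant fraction of them does not determine any stationary point.

Each function sees half of the coordinates of a secret vector, and any $k/2$ functions miss a common coordinate. In hyperbolic space one can force a stationary point to specify the secret to precision $e^{-\Theta(k)}$, using a gap of only $\mathcal O(k)$. We transfer this example to Euclidean space by a nearly bi-Lipschitz embedding. Inequality (4) below shows that the distance to the embedded set has no approximate critical points away from that set, so the transfer creates no new stationary points.

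Several ingredients are borrowed:

- Components that see half of the coordinates appear in the convex generalization lower bounds of Shalev-Shwartz et al. (2009) and Feldman (2016).
- Hamilton and Moitra (2021) and Criscitiello and Boumal (2022) used negative curvature for Riemannian lower bounds.
- The square-root weights in our embedding come from Bourgain's (1986) embedding of trees, and its features from Rahimi and Recht (2007). The smoothing is that of Lasry and Lions (1986).
- The chain of blocks follows the approach of Carmon et al. (2020) and Arjevani et al. (2023).

### 4.3 Limitations and Future Work

- We do not claim that a shuffling method attains $N_{\rm fix}$. The matching method samples with replacement.
- The instances for Theorem 4.6, also used in Theorem 4.4 when $n>M$, can have exponentially large dimension.
- We treat $A$ as a constant and have not optimized logarithmic factors. Algorithm 1 needs to know the problem parameters.

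## 5 Conclusion

Curvature that grows at most linearly with the gradient leaves the optimal dependence of (P) on $n$ and $\epsilon$ unchanged. Faster growth raises the complexity on large datasets and separates shuffling from adaptive sampling on smaller ones. On very large datasets the obstacle is the number of distinct examples required, so additional passes over the same examples cannot remove it.

## A Appendix

We repeatedly use $\ell(su)\le s^2\ell(u)$ for $s\ge1$.

### A.1 Analysis of the Algorithm

If $\kappa_*=0$, the shape condition gives $\kappa\le\kappa(\sigma)$ on $[\sigma,\infty)$. Then $N_2\le2N_3$, and scheme 3 is not needed. Otherwise the number $U$ exists.

Call $w$ *quiet* if $\|\nabla F(w)\|\le3\sigma$. At a quiet point, $\frac1n\sum_i\|\nabla f_i\|^2\le S^2:=(9A+10)\sigma^2$.

#### A.1.1 Lemmas

**Lemma A.1.** *At a quiet point, $\|\frac1n\sum_ig_i-\nabla F\|\le\epsilon/16$. For all $w,w'$,*
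$$\|g_i(w)-g_i(w')\|\le8\ell(b_i)\|w-w'\|,$$
*where $b_i:=\min\{2B,\max\{\sigma,\|\nabla f_i(w)\|,\|\nabla f_i(w')\|\}\}$.*

*Proof.* If $m=n$, nothing is truncated at a quiet point, because $\sqrt nS\le B$. Otherwise the bias is at most $S^2/B=\epsilon/16$.

The truncation map is $2$-Lipschitz, and $\|g_i\|\le b_i$ at both points. If both gradients have norm at least $2B$, both truncations vanish. Otherwise one gradient has norm at most $b_i$. When $\|w-w'\|\le b_i/(4\ell(b_i))$, apply Lemma 2.2. At larger distances, bound the difference by $2b_i$. ∎

**Lemma A.2.** *In schemes 2 and 3, if two consecutive anchors are quiet and at distance $h$, then $\mathbb E\|Z\|^2\le C\bar L^2h^2$ and $\|Z\|\le C\sqrt m\bar Lh$.*

*Proof.* We have $\frac1n\sum_ib_i^2\le C\sigma^2$ and $b_i\le C\sqrt m\sigma$. In scheme 2, $\kappa(b_i)\le\max\{\kappa(\sigma),\kappa(2B)\}\le C\bar L/\sigma$. Hence $\|Z\|\le C\bar Lhb_i/\sigma$, and both claims follow.

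In scheme 3, Lemma 2.2 shows that after the checks at an anchor, $\nabla f_i$ is within $c_i/2$ of its last checked value. Therefore
$$\|\nabla f_i\|\le\tfrac32c_i,\qquad\text{and}\qquad c_i\le2\|\nabla f_i\|\ \text{ if }c_i>U.\tag{1}$$
It follows that $\sum_i(\sigma^2+q_i+q_i')\le Cn\sigma^2$, so $n\pi_i\ge c(1+(q_i+q_i')/\sigma^2)$.

If $b_i\le\frac32U$, then $\kappa(b_i)\le C\kappa(\sigma)$ and the argument for scheme 2 applies. If $b_i>\frac32U$, then (1), at the anchor where $\|\nabla f_i\|$ is larger, gives $n\pi_i\ge cb_i^2/\sigma^2$. Thus $\|Z\|\le Ch\sigma^2\ell(b_i)/b_i^2\le C\ell(\sigma)h$. ∎

#### A.1.2 Proof of the Upper Bounds in Theorems 4.4 and 4.5

Call an iteration *good* if step 1 has error at most $(\|\nabla F\|+\sigma)/10$ and, at an anchor, $\|\hat v-\nabla F\|\le\epsilon/8$. If step 1 has this accuracy, then $\|v\|<2\sigma$ implies that $w$ is quiet, and $\|v\|\ge2\sigma$ implies $\|v-\nabla F\|\le\|v\|/4$.

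**Descent.** A good iteration either returns an $\epsilon$-stationary point or takes a step with $\|v\|>\epsilon/2$ and $\|v-\nabla F\|\le\|v\|/4$. By Lemma 2.2 with $b=2\|v\|$, the gradient of $F$ is $16\ell(\|v\|)$-Lipschitz along this step. So $F$ decreases by at least $\|v\|^2/(64\ell(\|v\|))$.

This decrease is at least $c\epsilon^2/L_0$, and at least $\epsilon/8$ times the step length. Hence an initial run of good iterations has at most $C\Gamma L_0$ steps and total length at most $D:=8\Delta/\epsilon$.

**Probability.** The geometric median of means of $s$ samples with variance $V$ has error at most $C\sqrt{V\log(2/\delta')/s}$ with probability $1-\delta'$, provided $s\ge C\log(2/\delta')$ (Minsker, 2015). So step 1 fails with probability at most $2e^{-c\lambda}$.

From a refresh until the next one, $\hat v-\frac1n\sum_ig_i$ is a sum of martingale differences, one for each draw. Stop this martingale at the first anchor that is not quiet. By Lemma A.2 and $\|g_i\|\le B$, each difference has norm at most $C\epsilon/\lambda$. The conditional variances sum to at most
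$$\frac{S^2}{\lambda M}+\frac{C\bar L^2R^2}{\lambda m}\le\frac{C\epsilon^2}{\lambda}.$$
A Hilbert-space martingale with differences bounded by $a$ and total conditional variance at most $V$ ever reaches norm $x$ with probability at most $2\exp(-x^2/(2V+2ax/3))$ (Pinelis, 1994). With $x=\epsilon/16$, this is at most $2e^{-c\lambda}$. Lemma A.1 and a union bound over $C\Gamma L_0$ iterations show that all iterations are good with probability at least $1-\delta/2$.

**Cost.** Scheme 1 costs $\mathcal O(\lambda N_1)$. The other schemes refresh at most $1+D/R$ times. Apart from checks, their cost is
$$\mathcal O\big(\lambda(m+mD/R+\Gamma L_0)\big)=\mathcal O\big(\lambda(m+\Gamma\sqrt m\bar L)\big).$$
In scheme 3, charge component $i$ at rate $8\kappa(c_i)$ per unit of distance travelled. This pays for every check after the first. Since $\kappa(c_i)\le\kappa(U)c_i/U$ and $\sum_ic_i\le CnU$ by (1), there are at most $n+Cn\kappa_*D$ checks.

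Finally, an exact refresh can be performed with $\lceil\lambda n\rceil$ uniform draws, which cover $[n]$ except with probability $ne^{-\lambda}$. So schemes 1 and 2 can run on independent uniform indices, with an additional failure probability of at most $\delta/2$. ∎

### A.2 Hard Blocks

Let $\mathrm{st}_{[a,b]}$ be a fixed smooth nondecreasing function that equals $0$ on $(-\infty,a]$ and $1$ on $[b,\infty)$. Supports are closed. The absolute constant $b_0$ below is fixed in Lemma A.7 and depends only on fixed cutoff functions.

**Definition A.3.** A *$(k,\nu,\beta,\mu,\zeta)$-block*, with $\nu,\beta\ge1\ge\mu$, consists of a random secret $\theta$, functions $\theta^1,\dots,\theta^k$ of $\theta$ called *views*, and the following functions on a Euclidean space:

- a deterministic function $G\ge0$ with $G(0)=0$;
- functions $h_1,\dots,h_k$, where $h_j$ is determined by $\theta^j$ and the mean $\bar h$ takes values in $[-1,0]$;
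- a function $a$ with values in $[0,1]$, determined by $\theta$.

They must satisfy three conditions.

**(B1)** We have $|h_j|,\|\nabla h_j\|\le C\nu$, and $\nabla h_j$ is $C\nu\beta$-Lipschitz. The same bounds with $\nu=1$ hold for $\bar h$ and $a$. The gradient of $G$ is $C\beta$-Lipschitz.

**(B2)** If $a(z)<1$ and $0\le b\le b_0$, then $\|\nabla(G+\bar h-ba)(z)\|\ge\mu$.

**(B3)** Conditionally on any set of at most $k/100$ views, each fixed $z$ lies in $\operatorname{supp}a$ with probability at most $\zeta$.

Condition (B3) also applies to adaptively chosen views, because the event that a given set of views is chosen is determined by those views.

#### A.2.1 The Flat Block

This block adapts the orthogonal-vectors instance of Foster et al. (2019).

**Lemma A.4.** *For all $k$ and $\zeta$ there is a $(k,\sqrt k,1,c,\zeta)$-block.*

*Proof.* Take $k$ orthogonal subspaces of dimension $\lceil100/\zeta\rceil$. Let $\theta^j$ be independent uniform unit vectors in them, and let $\theta=k^{-1/2}\sum_j\theta^j$. With $\hat z=z/\sqrt{1+\|z\|^2}$, put
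$$G=\tfrac18\|z\|^2,\qquad h_j=-\tfrac12\big(1+\sqrt k\langle\theta^j,\hat z\rangle\big),\qquad a=\mathrm{st}_{[1/5,2/5]}(\langle\theta,\hat z\rangle).$$
Condition (B1) is immediate. For (B3), the known views contribute at most $1/10$ to $\langle\theta,\hat z\rangle$. The remainder has mean zero and variance at most $\zeta/100$, so Chebyshev's inequality applies.

The gradient in (B2) is $z/4-s\nabla\langle\theta,\hat z\rangle$ for some $s\in[1/2,C]$. Its norm is a continuous function of $(s,\|z\|,\langle\theta,z\rangle)$ that does not depend on the dimension and tends to infinity with $\|z\|$. It vanishes only at $z=x\theta$ with $x(1+x^2)^{3/2}=4s\ge2$. There $x>1/2$, so $\langle\theta,\hat z\rangle>2/5$. By compactness, the norm is bounded below by an absolute constant on $\{\langle\theta,\hat z\rangle\le2/5\}$. ∎

#### A.2.2 The Hyperbolic Block

**Lemma A.5** (Smoothing). *Let $Q$ be compact and convex, let $\Phi$ and $V$ be $C^1$ near $Q$, and let*
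$$f(x)=\min_{q\in Q}\{V(q)+L\|x-\Phi(q)\|\}.$$
*For each $\eta>0$ there is a function $\tilde f$, determined by $f$, with $CL/\eta$-Lipschitz gradient and $\max\{\inf f,f-L\eta\}\le\tilde f\le f$. Moreover, $\nabla\tilde f(x)$ is a finite convex combination of vectors $\xi$ with $\|\xi\|\le L$. Each $\xi$ comes with a point $x'$ within $\eta$ of $x$ and a minimizer $q$ for $f(x')$, such that:*

1. *$\langle\xi,D\Phi(q)u\rangle\le DV(q)u$ for every feasible direction $u$ at $q$;*
2. *$\xi=L(x'-\Phi(q))/\|x'-\Phi(q)\|$ if $x'\ne\Phi(q)$.*

*Proof.* Let $\alpha=\eta/(3L)$ and define
$$e(w)=\min_{x'}\Big\{f(x')+\frac{\|w-x'\|^2}{4\alpha}\Big\},\qquad \tilde f(x)=\max_w\Big\{e(w)-\frac{\|w-x\|^2}{2\alpha}\Big\}.$$
Then $e\le\tilde f\le f$, which gives the bounds on the values. Since $e(w)-\|w\|^2/(4\alpha)$ is concave, the maximizer $w$ is unique and $2$-Lipschitz in $x$, and $\nabla\tilde f(x)=(w-x)/\alpha$.

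By Danskin's theorem and the optimality of $w$, this gradient is a convex combination of vectors $\xi=(w-x')/(2\alpha)$, where $x'$ attains $e(w)$. Each such vector satisfies
$$f(x'+y)\ge f(x')+\langle\xi,y\rangle-\|y\|^2/(4\alpha)\quad\text{for all }y.$$
Hence $\|\xi\|\le L$ and $\|x'-x\|\le3\alpha L=\eta$.

For claim 1, take $y=\Phi(q+su)-\Phi(q)$, note that $f(x'+y)\le f(x')+V(q+su)-V(q)$, and let $s\downarrow0$. Claim 2 holds because $V(q)+L\|\cdot-\Phi(q)\|$ is differentiable at $x'$ and touches $f$ from above there. ∎

**Lemma A.6.** *For all $k$ and $\zeta\le1/2$ there is a $(k,\,1,\,K\log^3K,\,c/\sqrt{\log K},\,\zeta)$-block, where $K=\lceil C(k+\log(1/\zeta))\rceil$.*

*Proof.* **Step 1: the secret and the potentials.** Index coordinates by the subsets $I\subset[k]$ of size $\lfloor k/2\rfloor$. Let the coordinates $\theta_I$ be independent and uniform on $\{1,\dots,\lceil1/\zeta\rceil\}$, so that $\|\theta\|\le e^{K/2}$. Let $P_j$ be the projection onto the coordinates $I$ with $j\notin I$, and let $\theta^j=P_j\theta$. Let $P_0$ be the identity. Then $\frac1k\sum_{j=1}^k\|P_jy\|^2\ge\frac12\|y\|^2$ for all $y$.

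On $Q=\{(y,t):\|y\|\le e^{K/2},\ |t|\le K\}$, define for $0\le j\le k$
$$r_j=\|P_j(y-\theta)\|,\qquad V_j(y,t)=4\log(r_j^2+e^{2t})-7t .$$
Differentiation gives
$$DV_j\cdot(\theta-y,-1)=-1,\qquad \partial_tV_j=1-\frac{8r_j^2}{r_j^2+e^{2t}}.\tag{2}$$
Since $r_j\le r_0$, the condition $r_0>e^t$ implies $\partial_tV_0\le-1$ and $\frac1k\sum_{j\ge1}\partial_tV_j\le-1$.

For $q=(y,t)$ and $q'=(y',t')$ with $t\le t'$, put
$$\upsilon=e^{-t}\|y-y'\|,\qquad \rho(q,q')=\rho(q',q)=t'-t+\log(1+\upsilon).$$
This quantity plays the role of hyperbolic distance. Changing first $y$ and then $t$ shows that $|V_j(q)-V_j(q')|\le8\rho(q,q')$.

**Step 2: the embedding.** Let $\phi(y)=E^{-1/2}(\cos\langle\omega_l,y\rangle,\sin\langle\omega_l,y\rangle)_{l\le E}$, which is a unit vector. By the uniform law of large numbers for Gaussian $\omega_l$, we can fix $E$ and the $\omega_l$ so that:

- in every unit direction, their empirical second moment is at least $1/2$ and their fourth moment is at most $4$;
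- $\langle\phi(y),\phi(y')\rangle$ is within $0.1$ of $e^{-\|y-y'\|^2/2}$ whenever $\|y-y'\|\le2e^{2K}$.

Then $\|D\phi\|,\|D^2\phi\|\le C$. On the stated range, $1-\langle\phi(y),\phi(y')\rangle\ge c\min\{1,\|y-y'\|^2\}$. For distances at most $1$, this follows from $1-\cos s\ge s^2/2-s^4/24$.

Fix a nondecreasing $C^2$ function $\gamma$ with $\gamma(h)=0$ for $h\le0$ and $\gamma(h)=\sqrt h$ for $h\ge1$. Define
$$\Phi(y,t)=\Big(t,\ \big(\gamma(s-t)\,\phi(e^{-s}y)\big)_{s=-K,\dots,K+2}\Big).$$
We claim that for $t\le t'$ and $\rho=\rho(q,q')$,
$$c\rho\le\|\Phi(q')-\Phi(q)\|\le C\sqrt{\log K}\,\rho,\tag{3}$$
$$\langle\Phi(q')-\Phi(q),\partial_t\Phi(q)\rangle\ge c\min\{\rho,\rho^2\}.\tag{4}$$

Write $h=s-t$. The values of $h$ have unit spacing and extend at least to $\max\{2,\log\upsilon\}$. Therefore
$$\sum_h\gamma(h)^2\min\{1,\upsilon^2e^{-2h}\}\asymp\log^2(1+\upsilon),\qquad \sum_h\gamma'(h)^2\le C\log K.$$
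Changing first $y$ and then $t$ gives the upper bound in (3). For the lower bound, use the first coordinate of $\Phi$ together with $\|xv-x'v'\|\ge\frac x2\|v-v'\|$, which holds for unit vectors $v,v'$ and $x\ge x'\ge0$.

The left side of (4) equals
$$t'-t+\sum_s\gamma'(s-t)\big[\gamma(s-t)-\gamma(s-t')\langle\phi(e^{-s}y),\phi(e^{-s}y')\rangle\big].$$
Since $0\le\gamma(s-t')\le\gamma(s-t)$, each bracket is at least $c\gamma(h)\min\{1,\upsilon^2e^{-2h}\}$. Also $\gamma\gamma'=1/2$ for $h\ge1$. So the sum is at least $c\min\{\log(1+\upsilon),\log^2(1+\upsilon)\}$, which proves (4).

Finally, measure a direction $u=(\dot y,\dot t)$ by $|u|=e^{-t}\|\dot y\|+|\dot t|$. Termwise differentiation gives
$$\|D\Phi\,u\|\le C\big(e^{-t}\|\dot y\|+\sqrt{\log K}\,|\dot t|\big),\qquad \|D^2\Phi[u,u']\|\le C|u||u'|.\tag{5}$$

**Step 3: the functions.** By (3), there is an absolute constant $C_0$ with $|V_j(q)-V_j(q')|\le C_0\|\Phi(q)-\Phi(q')\|$. Put
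$$v_j(x)=\min_{q\in Q}\{V_j(q)+2C_0\|x-\Phi(q)\|\},\qquad d(x)=\operatorname{dist}(x,\Phi(Q)).$$
Then $v_j\circ\Phi=V_j$. Let $\tilde v_j$ and $\tilde d$ be the smoothings from Lemma A.5, with $\eta=c_2(\log K)^{-3/2}$.

Choose $C_1$ such that $|\tilde v_j|\le C_1K$ wherever $d\le1$. Fix a smooth function $\mathrm{cl}:\mathbb R\to[-1,0]$ with bounded derivatives and $\mathrm{cl}(s)=s/4-1/2$ on $[-1,1]$. With $x=\Phi(0,K)+Kz$, define
$$G(z)=\frac{C_2(\log K)^{3/2}}{K}\,\tilde d(x),\qquad h_j(z)=\mathrm{cl}\Big(\frac{\tilde v_j(x)}{C_1K}\Big),\qquad a(z)=\mathrm{st}_{[1/4,1/2]}\Big(-\frac{\tilde v_0(x)}K\Big).$$
Below we choose a small constant $c_1$, then a large $C_2$, then a small $c_2\le c_1/100$. Condition (B1) follows from Lemma A.5.

**Step 4: condition (B3).** Suppose that $z$ lies in the support of $a$ for two different secrets $\theta$ and $\theta'$. Then $v_0(x)\le-K/5$ for both. Let $q$ and $q'$ be the respective minimizers. The triangle inequality and the definition of $C_0$ give
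$$V_0^\theta(q)+V_0^{\theta'}(q)\le V_0^\theta(q)+V_0^{\theta'}(q')+2C_0\|\Phi(q)-\Phi(q')\|\le-2K/5 .$$
Write $q=(y,t)$. One of the two secrets is at distance at least $1/2$ from $y$. So the left side is at least $\max\{2t,-8\log2-6t\}\ge-2\log2$, a contradiction.

Thus each $z$ lies in $\operatorname{supp}a$ for at most one secret. Any set of at most $k/100$ view indices is contained in some $I$, and the corresponding views are independent of $\theta_I$. This proves (B3).

**Step 5: condition (B2) when $d:=d(x)\ge c_1$.** The gradient of $\bar h-ba$ is bounded by an absolute constant. Since $C_2$ is large, it suffices to prove $\|\nabla\tilde d(x)\|\ge c(\log K)^{-3/2}$. We may assume that $\|\nabla\tilde d(x)\|\le1/4$.

Write the convex combination in Lemma A.5 as $\nabla\tilde d(x)=\mathbb E\xi$, with associated minimizers $q'$. Claim 2 of that lemma gives $\|d\,\xi-(x-\Phi(q'))\|\le2\eta$. Hence
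$$\|x-\mathbb E\Phi(q')\|\le d\|\nabla\tilde d(x)\|+2\eta\le d/2.\tag{6}$$
Let $q$ be one of these minimizers with the smallest $t$-coordinate. Since $\|x-\Phi(q)\|\ge d$, inequalities (6) and (3) give
$$\mathbb E\rho(q,q')\ge cd/\sqrt{\log K}.$$
In particular $q$ is not on the face $t=K$, whose $\rho$-diameter is at most $2e^{-K/2}$. So increasing $t$ is feasible at $q$, and claim 1 of Lemma A.5 gives $\langle x-\Phi(q),\partial_t\Phi(q)\rangle\le C\eta\sqrt{\log K}$. Combining this with (4), (5) and (6),
$$c\,\mathbb E\min\{\rho,\rho^2\}\le\langle\mathbb E\Phi(q')-\Phi(q),\partial_t\Phi(q)\rangle\le C\sqrt{\log K}\,\big(d\|\nabla\tilde d(x)\|+\eta\big).$$
For $0<s\le1$ we have $\min\{\rho,\rho^2\}\ge s(\rho-s)$. Taking $s$ to be a small multiple of $c_1/\sqrt{\log K}$ shows that the left side is at least $cd/\log K$. The required bound follows when $c_2$ is small.

**Step 6: condition (B2) when $d(x)<c_1$.** Let $\Phi(q_0)$ be a nearest point to $x$, with $q_0=(y_0,t_0)$. Define a vector field by
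$$u(y,t)=\begin{cases}(\theta-y,-1)&\text{if }\|y_0-\theta\|\le e^{t_0},\\ (0,1)&\text{otherwise.}\end{cases}$$
In the first case $V_0(q_0)\le t_0+4\log2$, so $a(z)<1$ forces $t_0\ge-K/2-C$. In the second case $t_0\le K/2+1$. In both cases, $u$ is feasible at every $q$ with $\rho(q,q_0)\le1$.

Put $e=D\Phi(q_0)u(q_0)$, so that $\|e\|\le C\sqrt{\log K}$. By (2) and (5), for $\rho(q,q_0)\le1$,
$$\|D\Phi(q)u(q)-e\|+|DV_j(q)u(q)-DV_j(q_0)u(q_0)|\le C\rho(q,q_0).\tag{7}$$

Let $\|x'-x\|\le\eta$, and let $q$ attain $v_j(x')$. Comparison with $q_0$ gives $\|x'-\Phi(q)\|\le3\|x'-\Phi(q_0)\|$, so $\rho(q,q_0)\le Cc_1$. Lemma A.5 and (7) yield $\langle\nabla\tilde v_j(x),e\rangle\le DV_j(q_0)u(q_0)+Cc_1$. By Step 1, for small $c_1$,
$$\frac1k\sum_{j\ge1}\langle\nabla\tilde v_j(x),e\rangle\le-\frac12,\qquad \langle\nabla\tilde v_0(x),e\rangle\le0.\tag{8}$$

Next let $q$ attain $d(x')$, and put $\Psi=\Phi(q)-\Phi(q_0)$. Again $\rho(q,q_0)\le Cc_1$. Apply first-order optimality at $q_0$ and at $q$, along the segment joining them. Taylor's theorem with (5) and (3) gives
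$$\langle x-\Phi(q_0),\Psi\rangle\le Cc_1\|\Psi\|^2,\qquad \langle\Phi(q)-x',\Psi\rangle\le Cc_1\|\Psi\|^2.$$
Adding these gives $\|\Psi\|^2\le\eta\|\Psi\|+Cc_1\|\Psi\|^2$, so $\|\Psi\|\le2\eta$. Lemma A.5 and (7) now give $\langle\nabla\tilde d(x),e\rangle\le C\eta$. Together with (8),
$$\langle\nabla(G+\bar h-ba)(z),e\rangle\le CC_2c_2-\frac1{8C_1}\le-\frac1{16C_1}.$$
Dividing by $\|e\|$ proves (B2). ∎

### A.3 From Blocks to Finite Sums

#### A.3.1 The Chain

Take $T$ independent copies of a block, called *stages*. Stage $t$ has variable $z_t$, secret $\theta_t$ and functions $h_{t,j},\bar h_t,a_t$. Set $a_t=1$ for $t\le0$ and $a_t=0$ for $t>T$. Add a scalar variable $\tau$.

Let $\chi=\mathrm{st}_{[0,1/2]}$ and $\psi=\mathrm{st}_{[1/2,1]}$. Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and supported in $(-2,2)$. Put $C_3=1+4\max|\omega'|$ and
$$\Pi(\tau)=\int_{-\infty}^\tau(1-|s|)_+\,ds,\qquad \Pi_0(\tau)=\int_0^\tau\Big(1-2\sum_{t\le0}\Pi'(s-t)\Big)ds .$$
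Define
$$F_0=\sum_{t=1}^TG(z_t)+C_3\Big(\Pi_0(\tau)-2\sum_{t=1}^T\Pi(\tau-t)\psi(a_t)\Big),$$
$$\alpha_t=\omega(\tau-t)\,\chi(a_{t-1}+a_t+a_{t+1}),\qquad \tilde F=F_0+\sum_{t=1}^T\alpha_t\bar h_t .$$

**Lemma A.7.** *The gradients of $F_0$ and $\tilde F$ are $C\beta$-Lipschitz, $|\partial_\tau F_0|\le C$, and $\tilde F(0)-\inf\tilde F\le CT$. Wherever $a_T=0$, we have $\|\nabla\tilde F\|\ge\mu$.*

*Proof.* The Hessian of $F_0$ in the variables $z_t$ is block diagonal. At any point, at most two of the functions $\Pi(\tau-t)$ have nonzero derivative, and at most four $\alpha_t$ are nonzero. These facts, (B1) and $\Pi_0\ge-1$ give the first sentence.

Since $-1\le\bar h_t\le0$, the partial derivative of $\tilde F$ with respect to each $a_t$ lies in $[-b_0,0]$, for a constant $b_0$ that depends only on $\chi,\psi,\omega$. This fixes $b_0$.

Let $\tau\in[t,t+1]$ with $t\in\mathbb Z$. Then $\partial_\tau F_0/C_3$ is a convex combination of $1-2\psi(a_t)$ and $1-2\psi(a_{t+1})$. If $a_t=a_{t+1}=1$, or if both are at most $1/2$, it follows that $|\partial_\tau\tilde F|\ge1$.

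Otherwise $\max\{a_t,a_{t+1}\}>1/2$, and $a_j<1$ for some $j\in\{t,t+1\}$. Since $a_T=0$, this index lies in $[T]$. We have $\alpha_j=1$, so $\nabla_{z_j}\tilde F=\nabla(G+\bar h_j-ba_j)$ for some $b\in[0,b_0]$. Now apply (B2). ∎

#### A.3.2 The Components

Group the indices into $\lfloor n/2\rfloor$ pairs. Let $h\le n/2$ be a positive multiple of $k$, and put $W=n/(2h)$. Stage $t$ has a set $H_t$ of $h$ pairs. Each of these pairs has a label in $[k]$, and every label is used equally often. We use two versions.

- **Fixed.** One labelled set is drawn uniformly at random and used for all stages.
- **Moving.** Here $h=k$ and $W\ge100$. Form twelve disjoint pools of $P=\lfloor n/24\rfloor$ pairs. Draw the labelled sets $H_t$ independently and uniformly, taking $H_t$ from pool $t\bmod12$.

Write $i\in H_t$ if the pair of $i$ belongs to $H_t$, and let $j(i,t)$ be its label. The functions
$$\tilde f_i=F_0+W\sum_{t:\,i\in H_t}\alpha_th_{t,j(i,t)}$$
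have mean $\tilde F$. Let $g=2\epsilon/\mu$, $r=c\Delta/(gT)$ and $\sigma_0=\sigma/6$. With $x=r(\tau,z_1,\dots,z_T)$ and one more scalar variable $y$, set $w_0=0$ and
$$f_i(x,y)=gr\,\tilde f_i(x/r)\pm\Theta_i .$$
The two members of a pair share $\Theta_i$ and take opposite signs. An unpaired index has $\Theta_i=0$. So $F=gr\tilde F(x/r)$. The term $\Theta_i$ gives a component a large gradient wherever it has large curvature.

In the fixed version, $\Theta_i=\sqrt W\sigma_0y$ for $i\in H_1$, and $\Theta_i=0$ otherwise.

For the moving version, let $\varphi$ be the piecewise linear function that vanishes outside $(-3,9)$, equals $1$ on $[-2,2]$, and equals $-1$ on $[4,8]$. With $s=\operatorname{arcsinh}\sqrt W$, put
$$\Theta_i=\sigma_0y+r\sigma_0\sum_{t:\,i\in H_t}\int_{-3}^{\tau-t}\sinh(s\varphi(v))\,dv .$$
Because $\varphi$ is odd about $3$, each integral vanishes unless $\tau-t\in(-3,9)$. For a given $i$, these intervals are disjoint.

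**Lemma A.8.** *Suppose that*
$$W\nu^2\le\frac{c\sigma^2}{g^2},\qquad T\le\frac{c\Delta}{g^2\beta}\min\Big\{L_0,\frac{\ell(\sqrt W\sigma)}{W\nu}\Big\}.\tag{9}$$
*In the moving version, suppose also that*
$$T\le\frac{c\kappa_*\Delta}{g\log W}.\tag{10}$$
*Then Assumptions 4.1–4.3 hold with $A=0$, and $\nabla F$ is $L_0$-Lipschitz. Every $\epsilon$-stationary point has $a_T>0$.*

*Proof.* By Lemma A.7, the gap is at most $CgrT\le\Delta$, and $\|\nabla^2F\|\le Cg\beta/r\le L_0$. The same lemma gives $\|\nabla F\|\ge2\epsilon$ wherever $a_T=0$.

Call $i$ *active* if $i\in H_t$ and $|\tau-t|<2$ for some $t$. At most a fraction $4/W$ of the indices are active. The difference $\tilde f_i-F_0$ vanishes locally for inactive $i$. For active $i$, its gradient has norm at most $CW\nu$ and its Hessian has norm at most $CW\nu\beta$.

Let $b_i=\|\nabla\Theta_i\|$. Then $\frac1n\sum_ib_i^2\le13\sigma_0^2$. So the variance is at most $26\sigma_0^2+Cg^2W\nu^2\le\sigma^2$.

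Active indices have $b_i\ge\sqrt W\sigma_0$. We also have $\|\nabla f_i\|\ge b_i/2$ for all $i$. In the fixed version this follows from the $y$-coordinate. In the moving version, every paired index has $b_i\ge\sigma_0$, and $g|\partial_\tau\tilde f_i|\le b_i/2$ by (9).

By (9), the Hessian of $gr\tilde f_i(x/r)$ has norm at most $\ell(b_i)/8$. In the moving version, $\|\nabla^2\Theta_i\|\le sb_i/r$. This is also at most $\ell(b_i)/8$, by (10) and the inequality $\ell(b)\ge\kappa_*b/6$ for $b\ge\sigma_0$. Hence
$$\|\nabla^2f_i\|\le\ell(b_i)/4\le\ell(b_i/2)\le\ell(\|\nabla f_i\|).\qquad∎$$

**Lemma A.9.** *Assume the hypotheses of Lemma A.8. Suppose that an algorithm makes $N$ calls and succeeds with probability at least $1/2$ on the random instance, and that $(N+1)T^2\zeta\le1/100$. Then:*

*(a) $N\ge Tk/100$.*

*(b) In the fixed version, a prescribed-order or shuffling algorithm has $N\ge cTW$.*

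*(c) In the moving version, $N\ge cTn$.*

*Proof.* Treat the output as call $N+1$. Let $n_t$ be the first call whose point has $z_s\in\operatorname{supp}a_s$ for some $s\ge t$, and let $n_0=1$.

Fix $t$, the algorithm's random choices and the labelled sets. Compare the true run with a run in which $a_s$ is replaced by $0$ for all $s\ge t$. The two runs make the same calls up to and including call $n_t$.

In the modified run, the answers do not depend on $\theta_s$ for $s>t$. They depend on $\theta_t$ only through the views used by calls with $i\in H_t$, $|\tau-t|<2$, and either $t=1$ or $z_{t-1}\in\operatorname{supp}a_{t-1}$. By (B3), a given call hits a given $\operatorname{supp}a_s$ with $s\ge t$, while at most $k/100$ such views have been used, with probability at most $\zeta$.

Take a union bound over $t$, $s$ and the calls. Success implies $n_T\le N+1$. So the following event has probability at least $0.49$:

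> (∗) For every $t\in[T]$, the calls numbered in $[n_{t-1},n_t)$ with $i\in H_t$ and $|\tau-t|<2$ carry more than $k/100$ different labels.

These ranges of calls are disjoint, which proves (a).

For (b), event (∗) requires at least $T$ calls in $H_1$. We claim that the expected number of such calls is at most $CN/W$. For a prescribed order, this holds because the sequence is independent of $H_1$. For shuffling with $N\ge n$, each epoch has at most $4h$ such calls. For shuffling with $N<n$, each newly met pair lies in $H_1$ with probability $h/\lfloor n/2\rfloor\le2/W$ by symmetry, and it accounts for at most four calls. Markov's inequality gives (b).

For (c), a call to $i$ *probes* the stage $t$ of its pool with $\tau-t\in(-3,9)$, if there is one. The answer depends on the labelled sets only through the membership and label of $i$ at that stage.

While fewer than $P/2$ pairs have been probed at stage $t$, a new pair belongs to $H_t$ with conditional probability at most $2k/P$. By Markov's inequality, with probability at least $0.9$ there are at most $20kN/P$ such early discoveries in total. Under (∗), every stage has more than $k/100$ early discoveries or at least $P/2$ probes. Hence $T\le2002N/P$. ∎

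### A.4 Proofs of the Lower Bounds

Put
$$X=\Gamma\min\{mL_0,\sqrt m\,\ell(\sigma)\},\qquad Y=\Gamma\min\{mL_0,\ell(\sqrt m\,\sigma)\}.$$
The definitions give
$$N_{\rm fix}\le m+X+Y,\qquad N_{\rm opt}\le m+X+\min\{Y,\ n+n\kappa_*\Delta/\epsilon\}.\tag{11}$$
Let $\bar N=2N_{\rm fix}$ for Theorem 4.5, and $\bar N=2N_{\rm opt}$ otherwise. We may assume $N+1\le\bar N$, and (9) gives $T\le\Gamma L_0\le\bar N$. We therefore take $\zeta=\bar N^{-3}/100$.

**The bound $\Omega(m)$.** Use the flat block with $k=\min\{\lfloor n/2\rfloor,\lfloor cM\rfloor\}\asymp m$. Let $h$ be the largest multiple of $k$ with $2h\le n$, so that $W\le3$. Put
$$f_i(w)=\tfrac{L_0}2\|w\|^2-2\epsilon W\sqrt k\,\langle\theta^{j(i,1)},w\rangle\,\mathbf 1\{i\in H_1\}.$$
The gap is $2\epsilon^2/L_0\le\Delta$, and the variance is at most $4Wk\epsilon^2\le\sigma^2$. Since $\nabla F=L_0w-2\epsilon\theta$, an $\epsilon$-stationary point satisfies $\langle\theta,w/\|w\|\rangle\ge\sqrt3/2$. Then $w/\|w\|\in\operatorname{supp}a$. By (B3), more than $k/100$ components are needed, even if they are opened in full.

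**The bound $\Omega(X)$.** Use the same block and the same $k$ and $h$ in the fixed version. Condition (9) holds for $T=\lfloor cX/m\rfloor$. If $T\ge1$, Lemma A.9(a) gives $\Omega(X)$. If $T=0$, then $X=\mathcal O(m)$.

**Proof of the lower bound in Theorem 4.5.** Use the flat block with $k=1$ and $h=\lceil n/(cM)\rceil$ in the fixed version, so that $W\asymp m$. Condition (9) holds for $T=\lfloor cY/m\rfloor$. Either Lemma A.9(b) gives $\Omega(Y)$, or $Y=\mathcal O(m)$. Combine this with the two preceding bounds and (11). ∎

For the remaining proofs, define
$$\Lambda=C\log^4N_{\rm opt},\qquad W_0=\frac M{\Lambda^3},\qquad h_0=\Big\lceil\frac n{2W_0}\Big\rceil,\qquad J=\frac Y{M\Lambda^4}.$$
Suppose that $n\ge M$, so that $m=M$. For $k\le J\le\Gamma L_0$, the hyperbolic block has $\beta\le\Lambda k$ and $g\le\Lambda\epsilon$. Also, $\ell(\sqrt W\sigma)/W\ge\ell(\sqrt M\sigma)/M$ for $W\le M$. Hence (9) holds whenever $W\le W_0$ and $Tk\le J$. Condition (10) holds if in addition $T\le\kappa_*\Delta/(\Lambda^3\epsilon)$.

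**Proof of Theorem 4.6.** The hypothesis gives $W_0\ge200$. We have already shown that $\Omega(M)$ openings are needed, which suffices if $J<1$.

Otherwise take the hyperbolic block with $k=\min\{h_0,\lfloor J\rfloor\}$ and $h=k\lceil h_0/k\rceil$. Then $W_0/4\le W\le W_0$. Use the fixed version with $T=1$, but omit the chain:
$$\tilde f_i=G+W\,\mathbf 1\{i\in H_1\}\,h_{j(i,1)}.$$
The verification of Assumptions 4.1–4.3 in Lemma A.8 is unchanged. By (B2) with $b=0$, every $\epsilon$-stationary point has $a=1$.

Opening a component reveals only its membership, its label and one view. By symmetry, $N$ openings meet at most $2N/W$ pairs of $H_1$ in expectation. If $N\le kW/2000$, then with probability at least $0.9$ at most $k/100$ views are revealed. By (B3), the success probability is at most $0.1+\zeta$. Finally, $kW\ge c\min\{n,Y/\Lambda^7\}$. ∎

**Proof of the lower bound in Theorem 4.4.** If $\kappa$ is nonincreasing, then $Y\le X$. If $n\le M$, then $n\kappa_*\Delta/\epsilon\le\Gamma\sqrt m\,\ell(\sigma)$. In both cases $N_{\rm opt}\le m+2X$, and the bounds $\Omega(m)$ and $\Omega(X)$ finish the proof.

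Now let $n>M$. If $W_0<200$, then $Y\le\Gamma ML_0\le200\Lambda^3X$, and (11) again finishes the proof. Otherwise the proof of Theorem 4.6 gives the lower bound $c\min\{n,Y/\Lambda^7\}$.

It remains to account for the term $n\kappa_*\Delta/\epsilon$. Use the hyperbolic block in the moving version, with $k=h=h_0$ and
$$T=\Big\lfloor\min\Big\{\frac Jk,\ \frac{\kappa_*\Delta}{\Lambda^3\epsilon}\Big\}\Big\rfloor .$$
Here $100\le W_0/2\le W\le W_0$. If $T\ge1$, Lemma A.9(c) gives
$$N\ge cTn\ge c\Lambda^{-7}\min\{Y,\ n\kappa_*\Delta/\epsilon\}.$$
If $T=0$, then $\min\{Y,n\kappa_*\Delta/\epsilon\}\le\Lambda^7\min\{Y,n\}$, which is already covered. Together with (11), these bounds give $N\ge cN_{\rm opt}/\Lambda^{14}$. ∎
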